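# Sparse nonnegative matrix underapproximation is NP-hard for images with three materials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix underapproximation (NMU) and its sparse variant extract rank-one factors from a hyperspectral image one at a time. The known hardness proof for such a step uses matrices of unbounded rank, whereas an image usually contains few materials. We show that one step is already NP-hard for noiseless mixtures of three materials, and strongly NP-hard for four, even if the signatures and abundances are given. This holds when the sparsity penalty is any fixed rational fraction $\lambda\in[0,1)$ of the largest squared norm of a pixel. For $\lambda>0$, it holds on matrices for which dropping the penalty leaves a convex problem and dropping the underapproximation constraint leaves a polynomially solvable one. We also give an additive approximation scheme for any fixed number of given materials. It is fully polynomial for two materials, which is impossible for four unless P = NP.

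*AMS classification:* 15A23, 15B48, 68Q17, 90C26

*Keywords:* Nonnegative matrix factorization; Underapproximation; Sparsity; Hyperspectral images; Computational complexity

## 1. Introduction

A hyperspectral image with $m$ pixels and $n$ bands can be stored as a nonnegative $m$-by-$n$ matrix $M$. In the noiseless linear mixing model, $M=WH$, where the $r$ rows of $H\ge0$ are the signatures of the materials and $W\ge 0$ contains their abundances. Typically $m$ and $n$ are large and $r$ is small.

Gillis and Plemmons [7] proposed to look for the materials by solving the *sparse NMU* problem
$$\min_{u\ge0,\ v\ge0}\ \|M-uv^T\|_F^2+\mu\|u\|_0\quad\text{such that}\quad uv^T\le M,\tag{1.1}$$
and then repeating on the residual. The case $\mu=0$ is the NMU problem of Gillis and Glineur [6]. If each pixel contains one material and the signatures are linearly independent, global minimizers of (1.1) recover the materials for suitable penalties [7, Theorem 1].

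NMU is NP-hard [6], by a reduction from the maximum edge biclique problem [10], and the authors of [7] expected the penalty not to help. That reduction says nothing about images with few materials. It uses binary matrices, and a binary matrix of rank $r$ has at most $2^r$ distinct rows and columns. In fact, there are reasons to hope that (1.1) is easy when $r$ is fixed:

- An exact nonnegative factorization of fixed inner dimension can be found in polynomial time [1]. This is the task that the recursion performs greedily.
- Without the constraint $uv^T\le M$, problem (1.1) amounts to maximizing $\sigma_1(M(I,:))^2-\mu|I|$ over sets of rows $I$. This is sparse principal component analysis, which is polynomial for matrices of fixed rank [2,4].
- The objective depends on $(u,v)$ only through $2r+3$ sums. Low-rank objectives can be NP-hard over general polyhedra [9], but here the constraints are also described by a matrix of rank at most $r$.

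The recent hardness proof for rank-two nonnegative approximation [12] also needs inputs of unbounded rank. To our knowledge, the complexity of (1.1) for data of fixed rank has not been studied.

In this paper, we show that three materials already make (1.1) NP-hard. Section 2 specifies the problem. Section 3 proves the hardness results, with and without the penalty. Section 4 gives approximation algorithms.

**Notation.** The all-ones matrix is $J$, the largest absolute entry of $X$ is $\|X\|_{\max}$, the largest singular value is $\sigma_1$, and $t_+=\max(t,0)$. The number of nonzero entries of $u$ is $\|u\|_0$. A *line* is a row or a column, and a *cell* is the intersection of a row and a column. The *contrast* of a positive matrix $A$ is
$$\chi(A)=\max_{i,j,k,l}\frac{A_{ij}A_{kl}}{A_{il}A_{kj}}.$$
It is invariant under scaling of lines, and equals one exactly when $A$ has rank one.

## 2. Sparse NMU with few materials

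We assume that the unmixing problem has already been solved.

**Assumption 1.** *The matrix $M$ is given as $M=WH$, with $W\in\mathbb Q_+^{m\times r}$ and $H\in\mathbb Q_+^{r\times n}$.*

A fixed $\mu$ can be made negligible by scaling $M$. We therefore measure the penalty by its *level* $\lambda$, defined by
$$\mu=\lambda\max_i\|M_{i:}\|_2^2 .$$
For $\lambda\ge1$ the zero solution is optimal, and for $\lambda<1$ it is not. The proof of the recovery theorem in [7] uses levels slightly below one.

It is convenient to give each line a positive weight. For a matrix $A$ with rows $a$, columns $b$ and weights $p_a,p_b$, let
$$L(X)=\sum_{a,b}p_ap_b(A_{ab}-X_{ab})^2 .$$
We call $X=uv^T$ *feasible* if $u,v\ge0$ and $X\le A$. Minimizing $L(X)+\mu\|u\|_0$ over feasible $X$ is problem (1.1) for $M_{ab}=\sqrt{p_ap_b}\,A_{ab}$. A cell is *tight* if $X_{ab}=A_{ab}$. The *cap* of row $a$ is $\bar u_a=\min_{b:\,v_b>0} A_{ab}/v_b$.

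The next lemma is elementary. The tightness property and the use of logarithmic variables are known for NMU, see [6, Section 2].

**Lemma 1.** *Let $A$ be positive.*

1. *At a nonzero minimizer, every column has a tight cell and $u_a\in\{0,\bar u_a\}$ for all $a$. If $\mu=0$, then $u=\bar u$.*
2. *If $X$ is feasible and every column has a tight cell, then $\bar u v^T\ge A/\chi(A)$.*
3. *If $\mu=0$ and $\chi(A)\le2$, all minimizers lie in the region $A/2\le X\le A$. On this region the problem is convex in $(\log u,\log v)$.*

*Proof.* If part 1 failed, increasing one variable would improve the objective. For part 2, given $a$ and $b$, choose $b'$ and $a'$ with $\bar u_av_{b'}=A_{ab'}$ and $u_{a'}v_b=A_{a'b}$. Then $\bar u_av_b\ge A_{ab'}A_{a'b}/A_{a'b'}\ge A_{ab}/\chi(A)$. Part 3 follows because $t\mapsto(A_{ab}-e^t)^2$ is convex where $e^t\ge A_{ab}/2$. □

## 3. How hard is one step of sparse NMU?

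The decision version of (1.1) asks whether the optimal value is at most a given rational number.

**Theorem 1.** *Fix a rational level $\lambda\in[0,1)$. Under Assumption 1, with $W$ and $H$ positive, problem (1.1) is NP-hard for $r=3$ and strongly NP-hard for $r=4$. If $\lambda>0$, both statements remain true for matrices with $\chi(M)\le1+\zeta$, for any fixed $\zeta>0$.*

For $\zeta\le1$, the last statement concerns matrices on which NMU is convex by Lemma 1, and on which sparse principal component analysis is polynomial. There the hardness comes from combining the penalty with the constraint.

The proof starts from a fixed $6$-by-$6$ image of two materials with a very stable optimal solution. For each item of a subset sum problem, we add slightly perturbed copies of four of its lines. These four lines can move together over a short interval at no first-order cost. We then arrange that the endpoints are preferred, and that the interaction between the items is the square of the subset sum error. For $\lambda>0$, this is done by pixels that are on the verge of being discarded. For $\lambda=0$, it is done by second-order terms, computed as in standard sensitivity analysis [3].

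### 3.1. Subset sum with two orders

An instance of *ordered subset sum* consists of:

- positive integers $s_1,\dots,s_N$ with $\max_k s_k\le N\min_k s_k$;
- a positive integer $S\le\sum_k s_k$;
- two injective labelings $\theta,\varphi:\{1,\dots,N\}\to\{2,3,\dots\}$.

Write $k\to l$ if $\theta_k=\theta_l+1$ or $\varphi_k=\varphi_l+1$, and let $\Delta(x)=s^Tx-S$. A *solution* is a vector $x\in\{0,1\}^N$ such that $\Delta(x)=0$ and $x_k\le x_l$ whenever $k\to l$.

**Lemma 2.** *Ordered subset sum is NP-hard when $\theta=\varphi$, and strongly NP-hard in general.*

*Proof.* Take a subset sum instance [5] with positive integers $a_1,\dots,a_q$ and target $a\le\sum a_k$. Put $D=1+\sum a_k$. Use $q$ items of sizes $D+a_k$ and $q$ items of size $D$, with $S=qD+a$ and $\theta_k=\varphi_k=2k$. A solution selects exactly $q$ items, so the two instances are equivalent.

For the second claim we adapt the classical reduction from clique to partially ordered knapsack [5,8]. Consider a graph with $e$ edges and at least $q\ge2$ vertices, where $\binom q2\le e$. To each vertex and each edge we assign a group of items: one *port* for each incidence involving it, and two extra items.

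The labeling $\theta$ numbers each group consecutively, with the extra items first and last, and leaves gaps between groups. Each group thus becomes a directed path. The labeling $\varphi$ numbers pairs of items consecutively, and leaves gaps between pairs. It pairs the two extra items of each group so as to close the path into a cycle. It pairs the two ports of each incidence so that the edge port points to the vertex port. Hence a solution is constant on groups, and selects an edge only together with its endpoints.

Give size one to the four items of each edge group. Give each vertex group positive integer sizes with sum $D=4e+1$, which is at most $N$. For $S=qD+4\binom q2$, a solution selects exactly $q$ vertices and $\binom q2$ edges. Solutions therefore correspond to cliques of size $q$. □

### 3.2. A rigid image with two materials

Let $t_1>\dots>t_{12}>0$ be rational, with $t_1\le\frac54t_6$. Even indices denote rows and odd indices denote columns. We write the two indices of a cell in either order. Define $f_1=1$ and $f_if_{i+1}=t_i+t_{i+1}$. Put $z_i=(t_i,1)/f_i$ for even $i$ and $z_i=(1,t_i)/f_i$ for odd $i$. The *template* is the matrix $T$ given by
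$$T_{ij}=\langle z_i,z_j\rangle=\frac{t_i+t_j}{f_if_j}\qquad(i-j\text{ odd}),$$
and we set $R=T-J$.

We have $R_{i,i+1}=0$, and all other entries of $R$ are positive. Indeed, for $i<j$,
$$\frac{T_{i,j+2}}{T_{ij}}=\frac{g(t_i)}{g(t_{j+1})}>1,\qquad\text{since } g(t)=\frac{t+t_{j+2}}{t+t_j}\text{ is increasing.}$$

For weights $w_i$, let $L_T$ be the weighted loss and let $\rho_i=\sum_jw_jR_{ij}$. Define $\Lambda_0=0$ and $\Lambda_{i-1}+\Lambda_i=w_i\rho_i$. The numbers $w_i\rho_i$ have the same sum over rows as over columns, so $\Lambda_{12}=0$. If $X$ is positive and has rank one, then $\log X_{ij}$ is a row term plus a column term. Therefore
$$\sum_{\text{cells}}w_iw_jR_{ij}\log X_{ij}=\sum_i\Lambda_i\log X_{i,i+1}.\tag{3.1}$$

**Lemma 3.** *There are positive rational weights and a constant $c>0$ such that $\Lambda_1,\dots,\Lambda_{11}>0$ and*
$$L_T(X)\ge L_T(J)+c\|X-J\|_{\max}\quad\text{for all feasible }X.\tag{3.2}$$
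*The weights $w_1,\dots,w_6$ depend only on $t_1,\dots,t_6$, and $w_7,\dots,w_{12}$ can be taken arbitrarily small.*

*Proof.* The definitions and (3.1) also apply to the first $\ell$ lines alone. Call weights on these lines *rigid* if $\Lambda_1,\dots,\Lambda_{\ell-1}>0$ and $J$ is the only minimizer.

*Rigid weights satisfy (3.2).* Near $J$, identity (3.1) gives
$$L_T(X)-L_T(J)=-2\sum_i\Lambda_i\log X_{i,i+1}+O(\|X-J\|_{\max}^2).$$
The numbers $\log X_{i,i+1}$ are nonpositive, and every $\log X_{ij}$ is an alternating sum of them. This gives (3.2) near $J$. Away from $J$, it follows from uniqueness and the compactness of the set of feasible matrices.

*Rigid weights exist for $\ell=6$.* The cells with $R_{ij}>0$ are $14$, $16$, $36$ and $25$. They form a forest, so we can choose rational weights for which $w_iw_jR_{ij}$ equals $2,1,2,4$ on these cells, respectively. Then $(\Lambda_1,\dots,\Lambda_5)=(3,1,1,1,3)$. The contrast is at most $(5/4)^2<2$. By Lemma 1, both $J$ and any minimizer $X$ lie in the convex region. Convexity and (3.1) give
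$$L_T(X)\ge L_T(J)-2\sum_i\Lambda_i\log X_{i,i+1}.$$
Hence $X_{i,i+1}=1$ for all $i$, and $X=J$.

*Rigid weights extend from $\ell\ge6$ to $\ell+1$.* Give the new line a small weight $w$. The numbers $\Lambda_1,\dots,\Lambda_{\ell-1}$ stay positive, and $\Lambda_\ell=w\rho_{\ell+1}>0$. Let $X$ be a minimizer, and let $d$ be its largest deviation from $J$ on the old cells. For small $w$, inequality (3.2) on the old cells forces $d<1/2$. Then
$$X_{\ell+1,j}=X_{\ell+1,\ell}\,X_{\ell-1,j}/X_{\ell-1,\ell}\le\frac{1+d}{1-d}\le1+4d .$$
It follows that $L_T(X)-L_T(J)\ge(c-8w\rho_{\ell+1})d$, so $d=0$ for small $w$. The new line of $X$ is then constant and at most one, and its best value is one. □

### 3.3. Encoding the items

Fix a template, weights as in Lemma 3, and an integer $K\ge1$. They will depend only on $\lambda$ and $\zeta$, as will all the constants below.

Take an instance of ordered subset sum. We may assume that $N$ exceeds any given constant. Let $B$ be the sum of $N$, of $\sum_k s_k$, and of the largest label. Set
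$$\eta=B^{-c_0},\qquad\delta=\eta^2,$$
where the integer constant $c_0$ is chosen last and is sufficiently large. We write $O^*(t)$ for a quantity of absolute value at most $B^{c}t$, with $c$ a constant independent of $c_0$.

**Lines and weights.** We use lines $(i,0)$ for $1\le i\le12$, and lines $(i,k)$ for $8\le i\le11$ and $1\le k\le N$. The line $(i,k)$ has *class* $i$, and it is a row if $i$ is even. The matrices $T$ and $R$ are extended according to classes. The cells joining $(i,k)$ and $(i+1,k)$, for $k\ge0$, are called *links*.

Put $\gamma_8=\gamma_9=1$, $\gamma_{10}=K$, and $\gamma_i=0$ otherwise. Let $\nu_i=(\gamma_{i-1}+\gamma_i)/\rho_i$. For a small rational constant $\sigma>0$, let $\tau=\sigma/\sum_ks_k$ and
$$p_{(i,k)}=\tau s_k\nu_i\quad(k\ge1),\qquad p_{(i,0)}=w_i-\sigma\nu_i .$$
Give the link joining $(i,k)$ and $(i+1,k)$ the multiplier $\Lambda_{ab}=\tau s_k\gamma_i$ if $k\ge1$, and $\Lambda_{ab}=\Lambda_i-\sigma\gamma_i$ if $k=0$. For small $\sigma$, all weights and multipliers are at least a positive constant times $N^{-2}$. The multipliers on the line $(i,k)$ add up to $p_{(i,k)}\rho_i$.

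Finally, we move a weight $h_k$, of either sign, from $(8,0)$ to $(8,k)$, and keep the name $p$ for the resulting weights. The numbers $h_k=O(N^{-4})$ are chosen later. Class $i$ always has total weight $w_i$.

**The matrix.** Let $\psi(t)=t^2-t/2$. Then $\psi(0)=0$, $\psi(1)=1/2$, and $\psi(t)\ge3/2$ for all other integers $t$. Moreover,
$$\psi(t-t')=\psi(t)+\psi(-t')-2tt' .$$
Each line receives two vectors $z',y\in\mathbb Q^2$. They are zero for $k=0$. For $k\ge1$ they are given by the following table, which determines $z'$ because $z_{i-1}$ and $z_{i+1}$ are linearly independent.

| line $(i,k)$ | $\langle z',z_{i-1}\rangle$ | $\langle z',z_{i+1}\rangle$ | $y$ |
|---|---|---|---|
| $(8,k)$ | $1$ | $\psi(\theta_k)$ | $(\theta_k,0)$ |
| $(9,k)$ | $\psi(-\theta_k)$ | $\psi(-\theta_k)$ | $(-2\theta_k,0)$ |
| $(10,k)$ | $\psi(\theta_k)$ | $\psi(\varphi_k)$ | $(\theta_k,\varphi_k)$ |
| $(11,k)$ | $\psi(-\varphi_k)$ | $0$ | $(0,-2\varphi_k)$ |

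If $\theta=\varphi$, we replace the last two vectors $y$ by $(\theta_k,0)$ and $(-2\theta_k,0)$. For a row $a$ of class $i$ and a column $b$ of class $j$, define
$$A_{ab}=\langle z_i+\delta z'_a,\ z_j+\delta z'_b\rangle+\delta\langle y_a,y_b\rangle=T_{ab}+\delta E_{ab}+O^*(\delta^2),$$
where $E_{ab}$ is the coefficient of $\delta$. Apply the identity
$$\alpha\beta+\eta^2\alpha'\beta'=\tfrac12(\alpha+\eta\alpha')(\beta+\eta\beta')+\tfrac12(\alpha-\eta\alpha')(\beta-\eta\beta')$$
in each of the two coordinates. It gives a positive factorization of $A$ with four terms. If $\theta=\varphi$, the second coordinates of all the $y$ vanish and three terms suffice.

We have $E=0$ on links. Put $\theta_0=\varphi_0=0$. On the other cells with $R=0$, the values of $E$ are
$$\begin{aligned}&E_{(8,k),(9,l)}=E_{(10,k),(9,l)}=\psi(\theta_k-\theta_l),\qquad E_{(10,k),(11,l)}=\psi(\varphi_k-\varphi_l)&&(k\ne l),\\ &E_{(8,k),(7,0)}=1,\qquad E_{(12,0),(11,k)}=0&&(k\ge1).\end{aligned}\tag{3.3}$$

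**Solutions near $J$.** We call $X$ *near* if
$$X_{ab}=e^{\delta D_{ab}},\qquad D_{ab}=\xi_a-\xi_b,\qquad \xi=O^*(1),\qquad \xi_{(8,0)}=0 .$$
A near matrix automatically satisfies the constraints on the cells with $R>0$. On the other cells, the constraint is
$$D_{ab}\le\delta^{-1}\log A_{ab}=E_{ab}+O^*(\delta).\tag{3.4}$$
Let $\omega$ be the sum of the slacks of (3.4) over all links, and let $\Omega$ be the same sum weighted by the multipliers. For feasible $X$, we have $0\le\omega=O(N^2\Omega)$.

**Lemma 4.** *Put $x_0=0$.*

1. *Let $X=uv^T$ be feasible, with $\max u=\max v$, and let $d=|L(X)-L_T(J)|$. Then $L(X)\ge L_T(J)-O^*(\delta)$, and the largest entry of $u$ or $v$ in each class is $1+O(d)+O^*(\delta)$.*
2. *For every solution $x$, there is a feasible near $X$ with $\omega=0$ and $\xi_{(i,k)}=x_k+O^*(\delta)$.*
3. *For every feasible near $X$, there is $x\in[0,1]^N$ such that, up to errors $O(\omega)+O^*(\delta)$, we have $\xi_{(i,k)}=x_k$ for all lines and $x_k-x_l\le1/2$ whenever $k\to l$.*
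4. *There is an explicit rational number $C_0$ such that every near $X$ satisfies*
$$L(X)=C_0+2\delta\Omega-2\delta\rho_8\sum_kh_k\xi_{(8,k)}+\delta^2\sum_{a,b}p_ap_b\big[(2-T_{ab})D_{ab}^2-2E_{ab}D_{ab}\big]+O^*(\delta^3).\tag{3.5}$$

*Proof.* 1. Let $U_i,V_j$ be the class maxima. Each $U_iV_j$ is an entry of $X$, so some matrix $\bar X=(1-O^*(\delta))UV^T$ is feasible for $T$. Each residual $A_{ab}-X_{ab}$ is at least $T_{ij}-\bar X_{ij}-O^*(\delta)$. Thus $L(X)\ge L_T(\bar X)-O^*(\delta)$, and both claims follow from (3.2) and $\max U=\max V$.

2\. The assignment $\xi_{(i,k)}=x_k$ satisfies $D\le E$ on all the cells in (3.3). If every $x_k$ with $k\ge1$ is replaced by $1/2$, these inequalities hold with margin at least $1/2$. Hence $x'_k=(1-t)x_k+t/2$, with $x'_0=0$, gives margin at least $t/2$. Set $\xi_{(8,k)}=x'_k$, and determine the other coordinates by making all links tight. Then $\xi_{(i,k)}=x'_k+O^*(\delta)$, uniformly in $t\in[0,1]$. A suitable $t=O^*(\delta)$ ensures (3.4).

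3\. Following the links gives $\xi_{(i,k)}=\xi_{(8,k)}+O(\omega)+O^*(\delta)$. By the second line of (3.3), $\xi_{(8,k)}$ is within the same error of $[0,1]$. Let $x_k$ be the closest point of this interval, and use the first line of (3.3).

4\. Insert $A-1=R+\delta E+O^*(\delta^2)$ and $X-1=\delta D+\delta^2D^2/2+O^*(\delta^3)$ into each entry of
$$(A-X)^2=(A-1)^2-2(A-1)(X-1)+(X-1)^2 .$$
By the choice of the multipliers,
$$\sum_{a,b} p_ap_bR_{ab}D_{ab}=\sum_{\text{links}}\Lambda_{ab}D_{ab}+\rho_8\sum_kh_k\xi_{(8,k)}.$$
On links, $\log A_{ab}=A_{ab}-1+O^*(\delta^4)$. This gives (3.5) with
$$C_0=\sum_{a,b} p_ap_b(A_{ab}-1)^2-2\sum_{\text{links}}\Lambda_{ab}(A_{ab}-1).\qquad\square$$

### 3.4. Positive penalty

Let $0<\lambda<1$. Take $K=1$ and all $t_i$ close to one. All entries of $A$ are then as close to one as we wish, in terms of $\lambda$ and $\zeta$. Set $\mu=N^{-4}$.

**Ordinary rows.** Row $a$ has squared norm $n_a=p_a\sum_bp_bA_{ab}^2$, which lies between constant multiples of $N^{-2}$ and $1$. Divide its weight among $\lceil\lambda n_a/\mu\rceil$ copies. One copy receives squared norm exactly $\mu/\lambda$, and the others share the remainder equally. This produces $O(N^4)$ rows, with squared norms between $(1-O(N^{-2}))\mu/\lambda$ and $\mu/\lambda$.

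**Probes.** For each item $k$, add one mixed pixel, called a *probe*:
$$P_{kb}=\eta s_kA_{(8,k),b}+(1-\eta s_k)A_{(10,k),b}.$$
No new material is needed. Define
$$G_k^0=\sum_bp_b(2P_{kb}-1),\qquad q_k=\sum_bp_b(P_{kb}-1),\qquad\kappa=\eta\tau\nu_{11}R_{8,11},$$
and give the probe the weight
$$\pi_k=\frac{\mu}{G_k^0+2\delta(q_k/2-\kappa s_kS)} .$$
We have $q_k=\rho_{10}+O^*(\eta)$ and $\pi_k=\pi+O^*(\eta)$, where $\pi=\mu/\sum_jw_j(2T_{10,j}-1)$. None of these quantities depends on the $h_k$, which we now choose by
$$\rho_8h_k=\pi\kappa Ss_k-\pi_kq_k/2 .$$

Since its entries are close to one, a probe has squared norm close to $\mu$, and in particular below $\mu/\lambda$. The level of the penalty is therefore exactly $\lambda$. The contrast of the whole matrix is at most $1+\zeta$.

**Minimizers are near.** A minimizer is nonzero because $\lambda<1$. By Lemma 1, setting a row to its cap removes at least the fraction $1-(1-1/\chi)^2$ of its squared norm from the loss. For $\chi$ close enough to one, this saving exceeds $\mu$ for every ordinary row. All ordinary rows are therefore at their caps, and the copies of a row behave as one row. Up to an explicit constant, the objective is
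$$L(X)-\sum_k(\pi_kG_k-\mu)_+,\qquad G_k=\sum_bp_b\big(2P_{kb}\bar u_kv_b-\bar u_k^2v_b^2\big).\tag{3.6}$$
Here $X$ is the solution on the rows of $A$, and $\bar u_k$ is the cap of probe $k$.

Apply Lemma 4(1). The entries of $v$ and the caps of the ordinary rows are at most $1+O(d)+O^*(\delta)$. So are the caps of the probes, since $P_{kb}=1+O^*(\delta)$ in class 9. All matrix entries are at least $1-O^*(\delta)$, and every column has a tight cell. Hence all caps and all entries of $v$ are equal to $1+O(d)+O^*(\delta)$.

The sum over probes in (3.6) is thus $O(N^{-3}d)+O^*(\delta)$. Comparison with a feasible matrix $(1-O^*(\delta))J$, together with the lower bound in Lemma 4(1), gives $d\le O(N^{-3}d)+O^*(\delta)$. So $d=O^*(\delta)$ and $X$ is near.

**The objective on near matrices.** Let $X$ be feasible and near, with $x$ as in part 2 or part 3 of Lemma 4. Scale so that $v_b=e^{-\delta\xi_b}$. Outside class 9, the entries of a probe exceed one by at least a positive constant times $\eta$. Its cap is therefore attained in class 9, and
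$$\delta^{-1}\log\bar u_k=\min_l\big(\xi_{(9,l)}+\psi(\theta_k-\theta_l)\big)+O^*(\delta)=x_k+O(\omega)+O^*(\delta).$$
For the last equality, take $l=k$ for the upper bound, and use the constraints on row $(8,k)$ for the lower bound.

In class 11, we have $P_{kb}-1=\eta s_kR_{8,11}+O^*(\delta)$. Expanding $G_k$ gives
$$\begin{aligned}G_k-G_k^0&=2\delta\sum_bp_b(P_{kb}-1)(\delta^{-1}\log\bar u_k-\xi_b)+O^*(\delta^2)\\&=2\delta\big(q_kx_k-\kappa s_k\,s^Tx+O(\omega)+O^*(\delta)\big).\end{aligned}$$
Combine this with (3.5), (3.6) and $\pi_k\kappa=\pi\kappa+O^*(\delta)$. For an explicit rational $C$, the objective equals
$$C+2\delta\big(\Omega+O(N^{-3}\omega)+\Phi(x)\big)+O^*(\delta^2),\tag{3.7}$$
where
$$\Phi(x)=\frac12\sum_k\pi_kq_kx_k-\pi\kappa S\Delta(x)-\sum_k\Big(\pi_kq_k\big(x_k-\tfrac12\big)-\pi\kappa s_k\Delta(x)\Big)_+ .$$
For large $N$, the error $O(N^{-3}\omega)$ is at most $\Omega/2$ in absolute value.

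Writing each positive part as a maximum over $\hat x_k\in\{0,1\}$, we obtain
$$\Phi(x)=\min_{\hat x\in\{0,1\}^N}\ \Big(\frac12\sum_k\pi_kq_k|x_k-\hat x_k|+\pi\kappa\,\Delta(x)\Delta(\hat x)\Big).$$
If $x$ is a solution, then $\Phi(x)=0$. By Lemma 4(2), the optimal value is then at most $C+O^*(\delta^2)$.

Conversely, let $x\in[0,1]^N$ come from a minimizer through Lemma 4(3), and let $\hat x$ attain the minimum above. We have $|\Delta(\hat x)|\le B$, $|\Delta(x)-\Delta(\hat x)|\le B\|x-\hat x\|_1$ and $\kappa=O(\eta)$. Therefore
$$\Phi(x)\ge\frac14\sum_k\pi_kq_k|x_k-\hat x_k|+\pi\kappa\,\Delta(\hat x)^2 .$$
Suppose that $\Omega/2+\Phi(x)<\pi\kappa$. Then $\Delta(\hat x)=0$, and both $\omega$ and $x-\hat x$ are $O^*(\eta)$. By Lemma 4(3), $\hat x_k-\hat x_l<1$ whenever $k\to l$, so $\hat x$ is a solution.

If there is no solution, the optimal value is consequently at least $C+2\delta\pi\kappa-O^*(\delta^2)$. Since $\delta\pi\kappa\ge\eta^3B^{-O(1)}$, the threshold $C+\delta\pi\kappa$ separates the two cases with margin at least $\eta^5$.

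### 3.5. Zero penalty

Let $\lambda=0$. We use the matrix $A$ alone, with a template for which the two numbers
$$\alpha=\sum_{i=8}^{11}\nu_i\sum_jw_j(T_{ij}-2),\qquad\beta=\nu_8\nu_{11}(T_{8,11}-2)-\nu_8\nu_9-\nu_9\nu_{10}-\nu_{10}\nu_{11}$$
are positive.

**The template.** Take $t_i=1+(6-i)/20$ for $i\le6$ and $t_i=K^{6-i}$ for $i\ge7$. As $K\to\infty$,
$$f_7=\Theta(1),\qquad f_8,f_9=\Theta(K^{-1}),\qquad f_{10},f_{11}=\Theta(K^{-2}),\qquad T_{8,11}=\Theta(K).$$
Set $w_7=\dots=w_{12}=0$ for the moment. Then $\rho_8,\rho_9=\Theta(K)$ and $\rho_{10},\rho_{11}=\Theta(K^2)$, so $\nu_8,\dots,\nu_{11}$ are all $\Theta(1/K)$. Hence $\alpha,\beta>0$ for large $K$. Fix such a $K$, and then take $w_7,\dots,w_{12}$ in Lemma 3 small enough to preserve both inequalities.

**Minimizers are near.** Some matrix $(1-O^*(\delta))J$ is feasible, so Lemma 4(1) applies to a minimizer with $d=O^*(\delta)$. All entries of $u$ and $v$ are thus at most $1+O^*(\delta)$. Every line has a tight cell by Lemma 1, so they are also at least $1-O^*(\delta)$.

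**The objective on near matrices.** We will take $h_k=O^*(\delta)$, so the transfers of weight can be ignored in the last sum of (3.5). Substitute $\xi_{(i,k)}=x_k$ in that sum. The result is a linear function of $x$, with coefficients $O^*(1)$, plus
$$\sum_{a,b}p_ap_b(2-T_{ab})(\xi_a-\xi_b)^2=-\tau\alpha\sum_ks_kx_k^2+2\tau^2\beta(s^Tx)^2 .$$
The numbers $h_k/\delta$ allow us to prescribe the linear part. We choose them so that the coefficient of $\delta^2$ is, up to a constant,
$$\Psi(x)=\tau\alpha\sum_ks_kx_k(1-x_k)+2\tau^2\beta\,\Delta(x)^2 .$$
Enforcing integrality by the terms $x_k(1-x_k)$ is a classical device [11]. For an explicit rational $C$, and with $x$ as in Lemma 4, we now have
$$L(X)=C+2\delta\Omega+\delta^2\Psi(x)+O^*(\delta^2\omega)+O^*(\delta^3).$$
The error $O^*(\delta^2\omega)$ is at most $\delta\Omega$ in absolute value.

If there is a solution, Lemma 4(2) shows that the optimal value is at most $C+O^*(\delta^3)$.

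Conversely, put $g=\min(\tau\alpha/10,\ \tau^2\beta/2)$ and suppose that the optimal value is below $C+g\delta^2/2$. Since $\Psi\ge0$ on $[0,1]^N$, a minimizer has $\omega=O^*(\delta)$ and $\Psi(x)<g$. Let $\hat x$ be a binary vector closest to $x$. Then
$$\sum_ks_k|x_k-\hat x_k|\le2\sum_ks_kx_k(1-x_k)<\frac15,\qquad|\Delta(x)|<\frac12 .$$
Thus $\Delta(\hat x)=0$. Also, $\hat x_k-\hat x_l\le\frac12+\frac15+O^*(\delta)<1$ whenever $k\to l$. So $\hat x$ is a solution.

Since $g\ge B^{-O(1)}$, the threshold $C+g\delta^2/4$ separates the two cases with margin at least $\eta^5$.

### 3.6. End of the proof

*Proof of Theorem 1.* It remains to remove the weights. Multiply each line by the square root of its weight, rounded to a multiple of $\eta^8$, and round the threshold in the same way. The contrast is unchanged. The weights, and the penalty of level $\lambda$, change by a relative amount $O^*(\eta^8)$. The margin is therefore still at least $\eta^5/2$.

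The two positive factors now have a common denominator of size $B^{O(1)}$. Clearing it gives an equivalent instance, with $O(N^4)$ lines and positive integer factors whose entries are at most $B^{O(1)}$. The construction takes polynomial time. It has $r=3$ if $\theta=\varphi$, and $r=4$ in general. For the instances obtained from clique, $B$ is polynomial in $N$. Lemma 2 completes the proof. □

Pure pixels do not help. Appending the rows of $\eta^4I_r$ to $W$, before clearing denominators, changes the optimal value by only $O^*(\eta^8)$. So the problem remains NP-hard for $r=3$, and strongly NP-hard for $r=4$, when $W\ge0$ and each material appears alone in some pixel. This modification need not preserve the contrast.

Before clearing denominators, $\|M\|_F^2=O(1)$. Taking $\varepsilon=\eta^6$ gives the following consequence.

**Corollary 1.** *Fix a rational level $\lambda\in[0,1)$. Unless P = NP, a feasible solution of (1.1) within $\varepsilon\|M\|_F^2$ of the optimal value cannot be computed in time polynomial in the input size and $\log(1/\varepsilon)$ for $r=3$, nor in time polynomial in the input size and $1/\varepsilon$ for $r=4$.*

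## 4. Approximation algorithms for sparse NMU

A small number of materials does help when the accuracy is fixed.

**Theorem 2.** *Let $M$ satisfy Assumption 1, and let $\mu\ge0$ and $0<\varepsilon<1$ be rational. A feasible solution of (1.1) within $\varepsilon\|M\|_F^2$ of the optimal value can be computed*

1. *in time $\exp\big((2r/\varepsilon)^{O(r)}\big)$ times a polynomial in the input size;*
2. *in time polynomial in the input size and $1/\varepsilon$, if $r=2$.*

*Proof.* Remove the zero lines of $M$ and the zero rows of $H$. Rescale the factors so that the rows of $H$ have norms in $[1,2]$. Write $W_{i:}=\alpha_ia_i^T$ with $\|a_i\|_1=1$, and $H_{:j}=\beta_jc_j$ with $\|c_j\|_\infty=1$. We obtain the weighted problem for $A_{ij}=\langle a_i,c_j\rangle\in[0,1]$, with weights $\alpha_i^2$ and $\beta_j^2$.

By nonnegativity, $\alpha_i^2\le r\|M_{i:}\|_2^2$. Also $\sum_j\beta_j^2\le4r$. The total weight of the cells is therefore $Z\le4r^2\|M\|_F^2$. Let $\gamma=1/\lceil88r^2/\varepsilon\rceil$. Take an optimal pair $(u,v)$ with $\max v=1$, so that $u\le1$.

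1\. Partition $[0,1]^r$ into cubes of side $\gamma^2$, and group the columns according to the cube containing $c_j$. Enumerate the nonzero vectors that are constant on groups and have entries in $\{0,\gamma,\dots,1\}$. For each of them, the best row factor is found by comparing zero with the cap in each row. Return the best pair found.

Let $V_j$ be the maximum of $v$ on the group of $j$. Let $v'_j$ be $(V_j-\gamma)_+$ rounded down to the grid, and let $u'_i=(u_i-\gamma)_+$. If $u'_iv'_j>0$, then
$$u'_iv'_j\le u_iV_j-\gamma^2\le A_{ij},$$
so $(u',v')$ is feasible. Moreover, $u'_iv'_j\ge u_iv_j-3\gamma$ and $\|u'\|_0\le\|u\|_0$. The vector $v'$ is enumerated, so the error is at most $6\gamma Z$.

2\. Consider the $n/\gamma$ points $c_j/t$ of the plane, with $t\in\{\gamma,2\gamma,\dots,1\}$. For a nonempty subset of them, let $\mathcal K$ be its convex hull plus $\mathbb R_+^2$. Define
$$v'_j=\max\{t\in(0,1]:c_j/t\in\mathcal K\},\qquad\tilde u_i=\min\Big(1,\ \min_{c\in\mathcal K}\langle a_i,c\rangle\Big),$$
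with $v'_j=0$ if the set is empty. Every pair $(u',v')$ with $u'_i\in\{0,\tilde u_i\}$ is feasible, and we call it a *candidate*.

Round the optimal $v$ down to the grid and use the points given by its nonzero entries. Keeping the support of $u$, we get a candidate with $u'_iv'_j\ge u_iv_j-\gamma$. Its error is at most $2\gamma Z$.

The objective of a candidate is
$$\|M\|_F^2-2\sum_{t=1}^2\Big(\sum_i\alpha_i^2a_{it}u'_i\Big)\Big(\sum_j\beta_j^2c_{jt}v'_j\Big)+\Big(\sum_i\alpha_i^2u_i'^2\Big)\Big(\sum_j\beta_j^2v_j'^2\Big)+\mu\|u'\|_0 .$$
Divide each of the six inner sums by $\sum_i\alpha_i^2$ or $\sum_j\beta_j^2$, so that it lies in $[0,1]$. Round each term down to a multiple of $\gamma/(m+n)$. This changes the objective by at most $10\gamma Z$, and leaves polynomially many possible values for the sums.

Now list the vertices of $\mathcal K$ along its boundary. The rays through them cut the quadrant into sectors, and $v'_j$ depends only on the vertices bounding the sector of $c_j$. Similarly, $\tilde u_i$ depends only on the vertex whose inner normal cone contains $a_i$, and that cone is determined by the neighboring vertices. Ties are assigned to the first sector or cone. Being a valid list of vertices is a condition on consecutive pairs and triples.

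Dynamic programming along the boundary therefore minimizes the rounded objective over all candidates. A state consists of the last two vertices, the six rounded partial sums, and the number of rows kept so far. The rows assigned to a vertex are processed one at a time. The running time is polynomial, and the total error is at most $22\gamma Z\le\varepsilon\|M\|_F^2$. □

## 5. Summary and further work

We have shown that the linear mixing model does not make the steps of sparse NMU tractable. At every fixed rational penalty level in $[0,1)$, one step is NP-hard for three known materials and strongly NP-hard for four. At positive levels, this holds even on images whose contrast is so low that NMU itself is convex. Any fixed additive accuracy, relative to $\|M\|_F^2$, can nevertheless be reached in polynomial time when the number of materials is fixed.

Two cases remain open: whether the exact problem is polynomial for two materials, and whether it is strongly NP-hard for three. Our hard instances are very close to matrices of rank two and are tuned to have many nearly optimal solutions. It would be interesting to know whether (1.1) becomes tractable, for fixed $r$, after a small random perturbation of the abundances.
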